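# Non-Convex Langevin Trajectories Are Random Set Stable, Uniformly in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractal and topological generalization bounds control the worst error along a training trajectory, but they usually contain an intractable mutual information term. Tuci et al. (2025) removed this term by assuming that the trajectory is *random set stable*. They verify the assumption by summing the stability parameters of the iterates, which for non-convex losses and constant step sizes gives a parameter exponential in the training time. We show that Langevin dynamics with weight decay, on a class of non-convex Lipschitz losses, can be generated from a single random seed so that any two neighboring datasets give trajectories within distance $\mathcal O(1/n)$ of each other. This holds for every seed and at all times, with a constant that depends on the regularity of the loss and not otherwise on the dimension. The construction looks a bounded time ahead, and we prove that some anticipation is necessary: on a double well, every non-anticipating coupling separates the two trajectories in polynomial time. We also prove random set stability for discrete-time noisy SGD with arbitrary bounded gradients. As a consequence, topological bounds without mutual information hold for these algorithms with no stability assumption.

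## 1 Introduction

A basic task of learning theory is to explain why non-convex training produces models that perform well on new data. Let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a loss and let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. The population risk, empirical risk and generalization error are
$$
\mathcal R(w)=\mathbb E_{z\sim\mu_z}\ell(w,z),\qquad \widehat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S(w)=\mathcal R(w)-\widehat{\mathcal R}_S(w).
$$
An optimizer with random seed $U$ visits a set $\mathcal W_{S,U}\subset\mathbb R^d$. A guarantee valid for every stopping rule must control the *worst-case generalization error* $\sup_{w\in\mathcal W_{S,U}}G_S(w)$. We study two standard examples.

**Example 1.1 (Langevin dynamics).** For a Brownian motion $B$, let
$$
dX_t=-\big(\nabla\widehat{\mathcal R}_S(X_t)+X_t\big)\,dt+dB_t,\qquad X_0=x. \tag{1}
$$
The set is $\{X_t:t\in\mathcal T\}$ for a fixed compact set of times $\mathcal T$, such as $[0,T]$ or a finite set of checkpoints.

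**Example 1.2 (Noisy SGD).** Let $I_k$ be independent uniform minibatches of size $b$, and let $\xi_k$ be independent standard Gaussian vectors. For a gradient oracle $g$ and a fixed $w_0$, let
$$
w_{k+1}=(1-\eta)w_k-\frac\eta b\sum_{i\in I_k}g(w_k,z_i)+\sqrt\eta\,\xi_k. \tag{2}
$$
The set is $\{w_1,\dots,w_T\}$.

We have normalized the weight decay $\lambda$ and the noise level $\sigma$ to one. The general case follows by rescaling time and space, which replaces $\ell$ by $\sigma^{-2}\ell(\sigma w/\sqrt\lambda,z)$.

Many works bound the worst-case error by a fractal dimension or a topological complexity of $\mathcal W_{S,U}$, plus an information-theoretic term (Şimşekli et al., 2020; Birdal et al., 2021; Dupuis et al., 2024; Andreeva et al., 2024; Tuci et al., 2026). Building on Foster et al. (2019), Tuci et al. (2025) replaced that term by a *random set stability* parameter $\beta_n$, which measures how much the set changes when one example is replaced. See Leroux et al. (2026) for a survey.

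This leaves the question of whether non-convex training is random set stable. Tuci et al. (2025) bound $\beta_n$ by the sum of the stability parameters of the iterates. This gives order $T^2/n$ even for convex losses. For non-convex losses with constant step size, the same argument gives $e^{\mathcal O(T)}/n$.

Time-uniform results are known for a *single* iterate of noisy non-convex training (Farghly and Rebeschini, 2021; Zhu et al., 2023). Reflection and sticky couplings (Eberle, 2016; Eberle and Zimmer, 2019) keep two runs together at most times, and $W_p$ estimates with $p<\infty$ compare their laws at a given time (Luo and Wang, 2016; Wang, 2020). These results allow rare large separations. A long trajectory contains such separations, and a worst-case bound has to account for them.

**Contributions.** Our starting point is that $\beta_n$ depends on how the algorithm is generated from its seed, whereas the generalization error depends only on its law. We may therefore choose the seed.

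- We construct a seed for (1) such that, whenever $S$ and $S'$ differ in one example,
$$
\sup_{t\ge0}|X^S_t-X^{S'}_t|\le\Gamma/n
$$
for every value of the seed (Theorem 3.2). This is the form of guarantee known for strongly convex gradient descent. To our knowledge, it is the first such guarantee for non-convex Langevin dynamics.
- For (2) with any bounded measurable oracle, we prove random set stability with $\beta_n=T^{o(1)}\log^{3/2}(2nd)/n$ (Theorem 3.4).
- We prove that the choice of seed is essential. With the usual seed $U=B$, random set stability fails on polynomial horizons, and no non-anticipating coupling keeps the two sets close in Hausdorff distance (Theorem 3.5).
- We deduce generalization bounds that involve neither mutual information nor a stability assumption (Section 4).

All proofs are in the appendices.

## 2 Technical Background

We write $|\cdot|$ for the Euclidean norm, $d_{\rm H}$ for the Hausdorff distance, and $J(S,S')$ for the number of positions where two datasets differ. The letters $C,c$ denote positive absolute constants whose values may change. All maps are assumed measurable.

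**Definition 2.1 (Foster et al., 2019).** A family $(\mathcal W_S)$ is *$\beta$-uniformly stable* if, whenever $J(S,S')=1$, each $w\in\mathcal W_S$ has a counterpart $w'\in\mathcal W_{S'}$ with $\sup_z|\ell(w,z)-\ell(w',z)|\le\beta$.

A *selection* is a deterministic map $\omega$ with $\omega(\mathcal W,S)\in\mathcal W$.

**Definition 2.2 (Tuci et al., 2025, Assumption 3.1).** The sets $\mathcal W_{S,U}$ are *$\beta_n$-random set stable* if, for each selection $\omega$ and each $J\ge1$, there is a map $\omega'$ with $\omega'(\mathcal W,w)\in\mathcal W$ such that
$$
\mathbb E_U\big|\ell(\omega(\mathcal W_{S,U},S),z)-\ell\big(\omega'(\mathcal W_{S',U},\omega(\mathcal W_{S,U},S)),z\big)\big|\le\beta_nJ
$$
for all $z$ and all $S,S'$ with $J(S,S')=J$.

**Definition 2.3.** A *realization* of an algorithm is a map from $(S,U)$ to paths, with $U$ independent of $S$, that has the law of the algorithm for each fixed $S$. A coupling of two solutions of (1) is *non-anticipating* if their driving noises are Brownian motions in a common filtration.

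All realizations give the same joint law of the dataset and the trajectory. A generalization bound proved for one of them therefore holds for the algorithm as it is normally run. The same freedom is used to derive replicability from statistical indistinguishability (Bun et al., 2023; Kalavasis et al., 2023).

## 3 Main Theoretical Results

### 3.1 Pathwise stability of Langevin dynamics

Let $\mathcal L=\frac12\Delta-\langle w,\nabla\rangle$ be the Ornstein–Uhlenbeck (OU) generator. For $R>0$, put
$$
[f]_R=\sup_{w,w'}\frac{|f(w)-f(w')|}{R+|w-w'|},\qquad [f]=[f]_1 .
$$
This seminorm is finite exactly when $f$ is the sum of a bounded function and a Lipschitz function.

**Assumption 3.1.** For every $z$, the function $\ell(\cdot,z)$ is $C^2$, with $|\nabla\ell(\cdot,z)|\le L$ and $[\mathcal L\ell(\cdot,z)]\le M$. We set $\kappa=1+L^2+M$.

The constants need not be small, so the regularized risk may have many local minima separated by high barriers. The assumption holds for any $C^2$ loss of the squashed weights $(\tanh w_j)_j$ whose first two derivatives are bounded uniformly in $z$. It also holds for two-layer networks
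$$
\ell(w,(u,y))=\phi\Big(\sum_ja_j\tanh\langle w_j,u\rangle,\,y\Big),\qquad |u|\le1,\quad\sum_j|a_j|\le1,\quad|\phi'|,|\phi''|\le1,
$$
with fixed $a_j$. Here $L=1$ and $M=4$ for every width and input dimension.

**Theorem 3.2.** Under Assumption 3.1, there are constants $\Gamma\le e^{C\kappa^4}$ and $m\le e^{C\kappa^2}$, and a realization $X^{S,x}(U)$ of (1), such that
$$
\big|X_t^{S,x}(U)-X_t^{S',x'}(U)\big|\le\Gamma\Big(2^{-t/m}|x-x'|+\frac{J(S,S')}n\Big) \tag{3}
$$
for every seed $U$, all datasets $S,S'$, all initial points $x,x'$ and all $t\ge0$.

Taking $\omega'$ to be a nearest-point projection gives the following.

**Corollary 3.3.** In this realization, the set in Example 1.1 is $(L\Gamma/n)$-random set stable for every $\mathcal T$. For each fixed seed, it is also $(L\Gamma/n)$-uniformly stable.

Pathwise contraction with prefactor one characterizes positive curvature (von Renesse and Sturm, 2005). Inequality (3) shows that, with a constant prefactor, it can hold without convexity.

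**Idea of the proof.** We first sample the path at times $m,2m,\dots$, and then fill it in by successive midpoints, as in Lévy's construction of Brownian motion. Each conditional law is a Gaussian tilted by a Lipschitz function, and such a law can be sampled so that the output is Lipschitz in its parameters. Over a time $m$, the bridge loses almost all dependence between its ends, so the first stage is a contraction. A midpoint at scale $h$ amplifies errors by at most $e^{C\kappa^2(h\wedge1)}$, and these factors have a finite product.

The sampler is due to Föllmer (1985). For related Lipschitz estimates for a single measure, see Mikulincer and Shenfeld (2024), Fathi et al. (2024) and Brigati and Pedrotti (2024). Applied directly to the law of the path, such estimates deteriorate with the horizon.

**Remark 3.1 (An exponential constant is necessary).** Take $d=1$, $A\ge1$, $\ell(w,0)=-A\sqrt{1+w^2}$ and $\ell(w,1)=\ell(w,0)-w$, so that $\kappa\asymp A^2$. The datasets $(0,\dots,0)$ and $(1,0,\dots,0)$ have invariant densities
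$$
\pi_\epsilon(w)\propto\exp\big(-w^2+2A\sqrt{1+w^2}+2\epsilon w\big),\qquad\epsilon\in\{0,1/n\}.
$$
Letting $t\to\infty$ in (3) gives $\pi_\epsilon(w>0)\le\pi_0(w>-\Gamma\epsilon)$. Letting $n\to\infty$ then gives $\mathbb E_{\pi_0}|w|\le\Gamma\pi_0(0)$, so $\Gamma\ge ce^{A^2-2A}$.

### 3.2 Random set stability of noisy SGD

Definition 2.2 is weaker than (3), because the selection sees only one of the two trajectories. This lets us establish it in discrete time and without smoothness.

**Theorem 3.4.** Suppose that $0\le\ell\le\bar\ell$, that $|g|\le L$ with $L\ge1$, and that $\eta\in(0,1]$ and $T\ge2$. For every batch size, (2) has a realization that is random set stable with
$$
\beta_n\le\frac{\bar\ell}{n}\,\exp\Big(CL^2+5L\sqrt{\eta\log T}\Big)\log^{3/2}(ndT).
$$

The oracle $g$ may be discontinuous, so the theorem covers clipped gradients of ReLU networks.

### 3.3 Non-anticipating couplings are unstable

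**Theorem 3.5.** Let $T\ge Cn^4$ and $d\ge C\log T$. There are a loss satisfying Assumption 3.1 with absolute constants, and datasets with $J(S,S')=1$, such that the following hold for $x=0$ and $\mathcal T=[0,T]$.

1. Every non-anticipating coupling satisfies $\mathbb P\big(d_{\rm H}(\mathcal W_S,\mathcal W_{S'})\ge1/128\big)\ge1/2$.
2. In the realization $U=B$, every valid random set stability parameter satisfies $\beta_n\ge c/\sqrt{\log T}$.

The first statement covers synchronous, reflection and sticky couplings. By the second statement and Corollary 3.3, two realizations of one algorithm can have parameters that differ by a factor of order $n/\sqrt{\log n}$. Retraining with the same noise can therefore miss the stability that is relevant to generalization.

## 4 Applications

**Assumptions.** In this section, Assumption 3.1 holds, $0\le\ell\le\bar\ell$, and $n\ge2$. The statements concern (1) as it is normally run.

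### 4.1 Topological bounds

For a sample $\tilde S$ of size $J$ and independent uniform signs $\epsilon_i$, let
$$
\mathbf{Rad}_{\tilde S}(\mathcal W)=\mathbb E_\epsilon\sup_{w\in\mathcal W}\frac1J\sum_{i}\epsilon_i\ell(w,\tilde z_i).
$$
For finite $\mathcal W$, the positive magnitude is $\mathbf{PMag}(s\cdot\mathcal W)=\sum_v\alpha(v)_+$, where $\alpha$ solves $\sum_{v\in\mathcal W}e^{-s|u-v|}\alpha(v)=1$ for all $u\in\mathcal W$.

**Corollary 4.1.** Let $\mathcal W$ be as in Example 1.1, let $J$ divide $n$, and let $\tilde S\sim\mu_z^{\otimes J}$ be independent of the run. Then
$$
\mathbb E\sup_{w\in\mathcal W}G_S(w)\le2\,\mathbb E\,\mathbf{Rad}_{\tilde S}(\mathcal W)+\frac{2L\Gamma J}n .
$$
If $\mathcal T$ is finite, then for every $s>0$,
$$
\mathbb E\sup_{w\in\mathcal W}G_S(w)\le\frac{s\bar\ell^{\,2}}J+\frac2s\,\mathbb E\log\mathbf{PMag}(Ls\cdot\mathcal W)+\frac{2L\Gamma J}n .
$$

The training time enters only through the geometry of $\mathcal W$. The box-counting and lifetime-sum bounds of Tuci et al. (2025) apply in the same way. The first inequality also holds for noisy SGD, with $L\Gamma/n$ replaced by the parameter of Theorem 3.4.

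### 4.2 Bounds for functions of the whole trajectory

Since (3) holds for every seed, results for deterministic uniformly stable algorithms also apply.

**Corollary 4.2.** Let $\Phi_1,\dots,\Phi_N$ be fixed maps from paths to $\mathbb R^d$ that are $1$-Lipschitz for the supremum norm. With probability at least $1-\zeta$,
$$
\max_{k\le N}|G_S(\Phi_k(X))|\le C\bar\ell\sqrt{\frac{\log(eN/\zeta)}n}+\frac{CL\Gamma\log n\,\log(eN/\zeta)}n .
$$
For $x=0$ and $T\ge2$, the quantity $\mathbb E\sup_{t\le T}|G_S(X_t)|$ obeys the same bound with $\log(ndT)$ in place of $\log(eN/\zeta)$.

The maps $\Phi_k$ may be checkpoints, moving averages, or weight averages over arbitrarily long windows. Estimates for the law of one iterate do not determine the behavior of the last two. For the whole path, the dependence on $T$ is logarithmic, whereas the Langevin bounds of Dupuis et al. (2024) contain a time integral of squared gradient norms.

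## 5 Concluding Remarks

Random set stability holds for non-convex Langevin dynamics at the rate $1/n$, uniformly in time. It follows from a stronger fact: in a suitable realization, the entire path is a Lipschitz function of the dataset. Non-anticipating couplings cannot reveal this property.

**Limitations & future work.** Our results require injected noise and weight decay. The constant $\Gamma$ is too large for numerical guarantees, and its optimal order lies between $e^{c\kappa}$ and $e^{C\kappa^4}$. The parameter $M$ involves a Laplacian and may grow with $d$ for some models. In discrete time we prove Definition 2.2, with a subpolynomial dependence on $T$, but not the pathwise bound (3). Extensions to momentum and heavy-tailed noise remain open.

## Appendices

Appendix A collects three coupling tools, with proofs. Appendix B proves the results of Sections 3 and 4.

## A Additional Technical Background

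We write $\mathrm{sd}$ for standard deviation and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We use the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

If $[\phi]_R\le k$, then $\phi_1(x)=\inf_y\{\phi(y)+k|x-y|\}$ gives a decomposition
$$
\phi=\phi_0+\phi_1,\qquad0\le\phi_0\le kR,\qquad\mathrm{Lip}(\phi_1)\le k. \tag{4}
$$
We also use the standard modulus estimate for a one-dimensional OU process $O$ started at zero. For $T\ge2$ and $h\le1$,
$$
\mathbb E\sup_{t,t'\le T,\ |t-t'|\le h}|O_t-O_{t'}|^2\le Ch\log(T/h). \tag{5}
$$

### A.1 Sampling a tilted Gaussian

For a $\Lambda$-Lipschitz function $f$, let $\nu(a,s,f)$ be the probability measure proportional to $e^fN(a,s^2I)$. Put $u_r(y)=\log\mathbb E\,e^{f(y+\sqrt rG)}$, where $G$ is standard Gaussian. Given a continuous path $B$ starting at zero, solve
$$
Y_t=a+B_t+\int_0^t\nabla u_{s^2-v}(Y_v)\,dv,\qquad 0\le t\le s^2,
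$$
and set $\mathsf T(a,s,f;B)=Y_{s^2}$. The drift is bounded by $\Lambda$ and is smooth before time $s^2$. Hence there is a unique solution for every $B$.

**Lemma A.1.** Let $f,f'$ be $\Lambda$-Lipschitz and put $k=\Lambda s$.

1. If $B$ is Brownian, then $\mathsf T(a,s,f;B)\sim\nu(a,s,f)$. For every $B$, $|\mathsf T-a-B_{s^2}|\le\Lambda s^2$.
2. Under $\nu(a,s,f)$, a $1$-Lipschitz function has standard deviation at most $s(1+k)$.
3. For every $B$,
$$
|\mathsf T(a,s,f;B)-\mathsf T(a',s,f';B)|\le e^{4k+k^2}\big(|a-a'|+s^2\,\mathrm{Lip}(f-f')\big).
$$
4. $\mathrm{KL}\big(\nu(a,s,f)\,\|\,\nu(a',s,f')\big)\le\frac12(2k+|a-a'|/s)^2$.

*Proof.* The process $\exp u_{s^2-t}(a+B_t)$ is a martingale with terminal value $\exp f(a+B_{s^2})$. Girsanov's theorem gives the law in part 1, and the drift bound gives the displacement. Part 2 follows from part 1 and the Gaussian Poincaré inequality.

For part 3, let $Z\sim\nu(y,\sqrt r,f)$. Then
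$$
\nabla u_r(y)=\mathbb E\nabla f(Z)=(\mathbb EZ-y)/r .
$$
Differentiating the first expression in $y$ and using part 2 gives
$$
\|\nabla^2u_r(y)\|=r^{-1}\|\mathrm{Cov}(\nabla f(Z),Z)\|\le\Lambda r^{-1/2}+\Lambda^2 .
$$
The integral of this bound over $[0,s^2]$ is $2k+k^2$. Along the segment from $f$ to $f'$, the derivative of the second expression is $r^{-1}\mathrm{Cov}((f'-f)(Z),Z)$. Its norm is at most $(1+k)^2\mathrm{Lip}(f-f')$. Grönwall's inequality and $(1+k)^2\le e^{2k}$ give part 3.

For part 4, the process $Y'_t+(1-t/s^2)(a-a')$ starts at $a$ and has terminal law $\nu(a',s,f')$. Its drift differs from that of $Y$ by at most $2\Lambda+|a-a'|/s^2$. Apply Girsanov's theorem and data processing. ∎

### A.2 A dimension-free mixing lemma

The following is a variant of the argument of Hairer and Mattingly (2011).

**Lemma A.2.** Let $\pi$ be a Markov kernel with finite first moments, and let $D>0$ and $\theta\in(0,1]$. Suppose that $W_1(\pi(x),\pi(x'))\le\frac12|x-x'|+D$ for all $x,x'$, and that $\mathrm{TV}(\pi(x),\pi(x'))\le1-\theta$ when $|x-x'|\le4D$. Then, with $R=2D/\theta$,
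$$
[\pi\phi]_R\le(1-\theta/8)[\phi]_R .
$$

*Proof.* Let $[\phi]_R=1$ and $r=|x-x'|$. By (4),
$$
|\pi\phi(x)-\pi\phi(x')|\le R\,\mathrm{TV}(\pi(x),\pi(x'))+r/2+D .
$$
If $r\le4D$, this is at most $(1-\theta/2)R+r/2$. If $r>4D$, it is at most $R+3r/4\le R+r-r/8-\theta R/4$. Both bounds are at most $(1-\theta/8)(R+r)$. ∎

### A.3 Poisson matching

Let $(y_i,t_i)$ be a unit-intensity Poisson process on $\mathbb R^N\times\mathbb R_+$. For a positive probability density $p$, let $\mathsf C(p)$ be the point $y_i$ that minimizes $t_i/p(y_i)$. The next lemma is a form of the matching lemma of Li and Anantharam (2021).

**Lemma A.3.** We have $\mathsf C(p)\sim p$, and for any positive density $p'$,
$$
\mathbb P\big(\mathsf C(p')\ne y\mid\mathsf C(p)=y\big)\le\big(1-p'(y)/p(y)\big)_++\mathrm{TV}(p,p').
$$
In particular, $\mathbb P(\mathsf C(p')\ne\mathsf C(p))\le2\,\mathrm{TV}(p,p')$.

*Proof.* The minimum $\vartheta$ is standard exponential and is independent of the minimizer $y\sim p$. Given both, the other points form a Poisson process on $\{(u,t):t>\vartheta p(u)\}$. Put $r=p(y)/p'(y)$. The same point wins for $p'$ if the region $\{\vartheta p(u)<t\le\vartheta rp'(u)\}$ is empty. This has probability $1/(1+A)$ given $y$, where
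$$
A=\int(rp'-p)_+\le(r-1)_++\mathrm{TV}(p,p').
$$
The claim follows because $A\mapsto A/(1+A)$ is increasing and subadditive. ∎

## B Omitted Proofs

### B.1 A key technical lemma: estimates for tilted bridges

The OU transition density $p_h(x,\cdot)$ is that of $N(e^{-h}x,s_h^2I)$, where $s_h^2=(1-e^{-2h})/2$. The OU bridge from $x$ to $y$ on $[0,h]$ is a deterministic mean plus a centered Gaussian process whose law does not depend on $x,y$. At time $t$, it has law $N(a,s^2I)$ with
$$
a=\frac{x\sinh(h-t)+y\sinh t}{\sinh h},\qquad s^2=\frac1{\coth t+\coth(h-t)} . \tag{6}
$$
For a continuous function $Q$ with $[Q]<\infty$, define
$$
F_h(x,y)=\log\mathbb E_{\rm bridge}\exp\int_0^hQ(X_t)\,dt,\qquad K_h=p_he^{F_h}.
$$
By reversibility, $F_h$ is symmetric. By the Markov property,
$$
K_h(x,y)=\int K_t(x,z)K_{h-t}(z,y)\,dz .
$$
The *tilted bridge* is the bridge reweighted by $\exp\int_0^hQ$. Its law at time $t$ is
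$$
\frac{K_t(x,z)K_{h-t}(z,y)}{K_h(x,y)}\,dz=\nu\big(a,s,F_t(x,\cdot)+F_{h-t}(\cdot,y)\big). \tag{7}
$$

**Lemma B.1.** Let $Q,Q'$ be continuous with $[Q],[Q']\le\kappa$, where $\kappa\ge1$, and let $F'$ correspond to $Q'$. For all $h>0$ and $x,x'$:

1. $\mathrm{Lip}\,F_h(x,\cdot)\le\Lambda_h:=C\kappa\sqrt{h\wedge1}$.
2. $\mathrm{Lip}\big(F_h(x,\cdot)-F_h(x',\cdot)\big)\le C\kappa^2|x-x'|$.
3. $\mathrm{Lip}\big(F_h(x,\cdot)-F'_h(x,\cdot)\big)\le C\kappa^2(1+h)[Q-Q']$.
4. For integers $m\ge2$,
$$
\mathrm{Lip}\big(F_m(x,\cdot)-F_m(x',\cdot)\big)\le\exp\big(C\kappa^2-me^{-C\kappa^2}\big)|x-x'| .
$$

*Proof.* Convolution with a smooth, compactly supported probability density does not increase $[\cdot]$, and it makes all derivatives of positive order bounded. As the support shrinks, $F_h$ converges pointwise by dominated convergence. All four statements pass to pointwise limits. We may therefore assume that $Q,Q'$ have bounded derivatives of all positive orders, which justifies the differentiations below. By symmetry, we may estimate derivatives in either endpoint.

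**Part 1.** Split $Q$ by (4). The bounded part changes $F_h$ by an amount in $[0,\kappa h]$. The Lipschitz part alone gives a function that is $\kappa h$-Lipschitz in each endpoint, by (6). Thus $f=F_h(x,\cdot)+F_h(\cdot,y)$ is the sum of a function with values in $[0,2\kappa h]$ and a $2\kappa h$-Lipschitz function.

The midpoint of the untilted bridge of length $2h$ has law $\gamma=N(a,s^2I)$, with $a=(x+y)/(2\cosh h)$ and $s^2=\frac12\tanh h$. Let $\nu=\nu(a,s,f)$. Jensen's inequality, followed by Cauchy–Schwarz, Hoeffding's lemma and Gaussian concentration, gives
$$
\mathrm{KL}(\nu\|\gamma)\le\log\mathbb E_\gamma e^{2(f-\mathbb E_\gamma f)}\le C\kappa^2h^2 .
$$
Hence, for $Z\sim\nu$, we have $|\mathbb EZ-a|\le s\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}\le C\kappa hs$. Differentiating $F_{2h}(x,y)=\log\int e^fd\gamma$ gives
$$
\nabla_xF_{2h}(x,y)=\mathbb E\nabla_xF_h(x,Z)+\frac{\mathbb EZ-a}{2s^2\cosh h}.
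$$
Since $2s\cosh h=\sqrt{\sinh2h}$, it follows that
$$
\|\nabla_xF_{2h}\|_\infty\le\|\nabla_xF_h\|_\infty+\frac{C\kappa h}{\sqrt{\sinh2h}} .
$$
Also $\|\nabla_xF_h\|_\infty\le h\|\nabla Q\|_\infty\to0$ as $h\to0$. Summing over the scales $h/2,h/4,\dots$ proves part 1.

**A score estimate.** Let $Z$ have law (7). By Lemma A.1, we may write $Z=a+sG+D$, with $G$ standard Gaussian and $|D|\le2\Lambda_hs^2$. Since $s^2\le\sinh t$,
$$
\Sigma:=\nabla_x\log K_t(x,Z)=\frac{Z-e^{-t}x}{\sinh t}+\nabla_xF_t(x,Z)=\text{const}+\frac s{\sinh t}G+E, \tag{8}
$$
where $|E|\le3\Lambda_h$ and $s/\sinh t\le t^{-1/2}$. For a function $\phi$ that does not depend on $x$, (7) gives $\nabla_x\mathbb E\phi(Z)=\mathrm{Cov}(\phi(Z),\Sigma)$. By (4) and Lemma A.1(2), $\mathrm{sd}(\phi(Z))\le(R+C\kappa)[\phi]_R$. Therefore
$$
|\nabla_x\mathbb E\phi(Z)|\le(R+C\kappa)\,(t^{-1/2}+3\Lambda_h)\,[\phi]_R . \tag{9}
$$

**Part 2.** Take $t=h/2$. The score $\Sigma'=\nabla_y\log K_t(Z,y)$ also has the form (8), with the same $G$ and the same coefficient. Differentiating the integral formula for $K_h$ gives
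$$
\nabla_x\nabla_y\log K_h=\mathrm{Cov}(\Sigma,\Sigma').
$$
The two Gaussian terms contribute $(s/\sinh t)^2I=I/\sinh h$, which equals $\nabla_x\nabla_y\log p_h$. The remaining terms give
$$
\|\nabla_x\nabla_yF_h\|\le6\Lambda_h(h/2)^{-1/2}+9\Lambda_h^2\le C\kappa^2 .
$$

**Part 3.** Let $\phi=Q'-Q$ and $Q^v=Q+v\phi$, so that $[Q^v]\le\kappa$ for $v\in[0,1]$. The derivative of $F_h$ in $v$ is $\int_0^h\mathbb E\phi(X_t)\,dt$, with the expectation taken under the bridge tilted by $Q^v$. Apply (9) with $R=1$, and integrate over $t$ and $v$.

**Part 4.** Fix $y$ and a unit vector $v$. For integers $j\ge1$, put
$$
\phi_j(x)=\langle v,\nabla_y\log K_j(x,y)\rangle .
$$
Let $\pi_j(x,\cdot)$ be the law (7) with $h=j+1$ and $t=1$. Differentiating the integral formula for $K_{j+1}$ in $y$ gives $\phi_{j+1}=\pi_j\phi_j$.

For this kernel, the coefficient of $x$ in (6) is at most $e^{-1}$. The variance lies in $[1/3,1/2]$ and does not depend on $x$, and the tilt is $2\Lambda_1$-Lipschitz. Parts 1 and 4 of Lemma A.1 therefore verify the hypotheses of Lemma A.2 with $D=2\Lambda_1$ and $\theta=e^{-C\kappa^2}$, uniformly in $j$ and $y$.

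By part 2, $[\phi_1]_R\le\mathrm{Lip}(\phi_1)\le C\kappa^2$. Hence
$$
[\phi_{m-1}]_R\le C\kappa^2(1-\theta/8)^{m-2},\qquad R=2D/\theta\le e^{C\kappa^2}.
$$
Applying (9) with $t=1$ to $\phi_m=\pi_{m-1}\phi_{m-1}$ gives
$$
\|\nabla_x\nabla_y\log K_m\|\le e^{C\kappa^2}(1-\theta/8)^{m-2}.
$$
Subtracting $\nabla_x\nabla_y\log p_m=I/\sinh m$ proves part 4. ∎

### B.2 Proof of Theorem 3.2

**Step 1: the law of the path.** Write $V=\widehat{\mathcal R}_S$ and $Q=\mathcal LV-\frac12|\nabla V|^2$, and use primes for $S'$. Assumption 3.1 gives
$$
\mathrm{Lip}(V),\ [Q]\le\kappa,\qquad\mathrm{Lip}(V-V')+[Q-Q']\le\rho:=\frac{5\kappa J(S,S')}n .
$$
By Girsanov's theorem and Itô's formula, the law of (1) on $[0,h]$ has density
$$
\exp\Big(V(X_0)-V(X_h)+\int_0^hQ(X_t)\,dt\Big)
$$
with respect to the OU law. Its transition law over time $m$ is therefore $\nu(e^{-m}x,s_m,F_m(x,\cdot)-V)$. Given its values on a grid, the pieces between grid points are independent tilted bridges.

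**Step 2: the realization.** Let $m\ge2$ be a power of two, to be chosen as a function of $\kappa$. The seed $U=(B^\tau)$ consists of independent Brownian motions indexed by the positive dyadic rationals. Set $X_0=x$ and
$$
X_{(j+1)m}=\mathsf T\big(e^{-m}X_{jm},\,s_m,\,F_m(X_{jm},\cdot)-V;\ B^{(j+1)m}\big). \tag{10}
$$
Then, for $h=m/2,m/4,\dots$ and each odd multiple $\tau$ of $h$, set
$$
X_\tau=\mathsf T\Big(\frac{X_{\tau-h}+X_{\tau+h}}{2\cosh h},\ \sqrt{\tfrac12\tanh h},\ F_h(X_{\tau-h},\cdot)+F_h(\cdot,X_{\tau+h});\ B^\tau\Big). \tag{11}
$$
By Step 1, (7) and Lemma A.1(1), the values on each grid have the correct joint law.

Let $X^{(h)}$ interpolate the values on the grid $h\mathbb N$ by the bridge means (6). These means solve $u''=u$, so they are consistent under refinement. By Lemma A.1(1), on any block $[jm,(j+1)m]$,
$$
\sup|X^{(h)}-X^{(2h)}|\le\max_\tau\big|B^\tau_{\frac12\tanh h}\big|+C\kappa h,
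$$
where $\tau$ ranges over the new grid points in the block. By the Borel–Cantelli lemma, almost surely, in each block the maximum is at most $h^{1/3}$ for all small $h$. This event involves neither $S$ nor $x$. On it, all the paths extend continuously to $[0,\infty)$. Off it, we replace the seed by a fixed seed in the event. The construction is jointly measurable, since each solution in Appendix A.1 is a limit of Euler approximations. We have thus obtained a realization of (1).

**Step 3: contraction on the coarse grid.** Let $X=X^{S,x}$, $X'=X^{S',x'}$ and $\Delta_j=|X_{jm}-X'_{jm}|$. The tilts in (10) are $C\kappa$-Lipschitz. Lemma A.1(3) and Lemma B.1(3, 4) give
$$
\Delta_{j+1}\le e^{C\kappa^2}\Big(e^{-m}+\exp\big(C\kappa^2-me^{-C\kappa^2}\big)\Big)\Delta_j+e^{C\kappa^2}m\rho .
$$
Choose $m$ to be the smallest power of two for which the coefficient of $\Delta_j$ is at most $1/2$. After enlarging $C$, we have $m\le e^{C\kappa^2}$ and
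$$
\Delta_j\le2^{-j}|x-x'|+e^{C\kappa^2}\rho . \tag{12}
$$

**Step 4: refinement.** Fix a block $[jm,(j+1)m]$. Let $\delta_h$ be the largest distance between $X$ and $X'$ at the multiples of $h$ in this block. In (11), the two Gaussian means differ by at most $\delta_{2h}$. By Lemma B.1(2, 3), the difference of the two tilts has Lipschitz constant at most $C\kappa^2(\delta_{2h}+m\rho)$. The variance is at most $h\wedge1$, and the parameter $k$ of Lemma A.1 is at most $C\kappa(h\wedge1)$. Therefore
$$
\delta_h+m\rho\le e^{C\kappa^2(h\wedge1)}(\delta_{2h}+m\rho).
$$
The sum of $h\wedge1$ over $h=m/2,m/4,\dots$ is at most $1+\log_2m\le C\kappa^2$. By continuity,
$$
\sup_{jm\le t\le(j+1)m}|X_t-X'_t|\le e^{C\kappa^4}\big(\max(\Delta_j,\Delta_{j+1})+m\rho\big).
$$
On this block, $2^{-j}\le2\cdot2^{-t/m}$. Combining with (12) proves (3). ∎

### B.3 Proof of Theorem 3.4

Let $P_S$ be the transition kernel of (2), with the minibatch averaged out. It has a positive density. Fix $S,S'$ and put $J=J(S,S')\ge1$.

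**Step 1: mixing.** Let $m_0=\lceil1/\eta\rceil$, and consider two runs on the same dataset from points $x,x'$ at distance $r$. Using the same noise gives
$$
W_1\big(P_S^{m_0}(x),P_S^{m_0}(x')\big)\le r/2+2L .
$$
Now shift the second run at step $k$ by $(1-k/m_0)(x-x')$. The shifted run starts at $x$, and its endpoint is unchanged. Given the minibatches, its transitions and those of the first run are Gaussian with covariance $\eta I$, and their means at any common point differ by at most $\eta(r+2L)$. The chain rule and data processing give
$$
\mathrm{KL}\big(P_S^{m_0}(x)\,\|\,P_S^{m_0}(x')\big)\le(r+2L)^2 .
$$
Lemma A.2 applies with $D=2L$ and $\theta=\frac12e^{-100L^2}$. Applied to indicator functions, it gives
$$
\mathrm{TV}\big(P_S^{km_0}(x),P_S^{km_0}(x')\big)\le(1-\theta/8)^k(1+r).
$$
For every dataset and every $k$, we also have $\mathbb E|w_k-(1-\eta)^kw_0|\le\sqrt d+L$. We can therefore choose an integer $m\ge2$, independent of the datasets, with $m\eta\le e^{CL^2}\log(ndT)$, such that
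$$
2T\,\mathbb E\,\mathrm{TV}\big(P^m_{S'}(w_k),P^m_{S'}(w'_k)\big)\le1/n \tag{13}
$$
for every $k$ and every coupling of the runs $w,w'$ on $S,S'$.

**Step 2: likelihood ratios.** Let $q\ge2$, and let $\varphi_\mu$ be the density of $N(\mu,I)$. After a common affine change of variables, the one-step densities from a given point are $p=\mathbb E_I\varphi_{\mu_I}$ and $p'=\mathbb E_I\varphi_{\mu'_I}$, where
$$
|\mu_I|,|\mu'_I|\le L\sqrt\eta,\qquad\mathbb E_I|\mu_I-\mu'_I|\le2L\sqrt\eta\,J/n .
$$
For a unit vector $v$, a Gaussian change of measure gives
$$
\big\|\langle v,G-u\rangle e^{\langle u,G\rangle-|u|^2/2}\big\|_q\le(\sqrt q+q|u|)e^{q|u|^2/2}\le2\sqrt q\,e^{q|u|^2}.
$$
Integrating along the segment from $\mu_I$ to $\mu'_I$, we obtain, for any minibatches $I,I_0$,
$$
\Big(\int|\varphi_{\mu'_I}-\varphi_{\mu_I}|^q\,\varphi_{\mu_{I_0}}^{1-q}\Big)^{1/q}\le2\sqrt q\,e^{4q\eta L^2}|\mu_I-\mu'_I| .
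$$
By Jensen's inequality, $p^{1-q}\le\mathbb E_{I_0}\varphi_{\mu_{I_0}}^{1-q}$. Minkowski's inequality in $I$ then gives
$$
\|p'/p-1\|_{L^q(p)}\le\epsilon:=4L\sqrt{q\eta}\,e^{4q\eta L^2}J/n .
$$

Let $\Pi$ be the product of the ratios $p'/p$ over $m$ consecutive steps of the run on $S$. Its partial products form a martingale. For $q\ge2$ and $\mathbb E[Y\mid X]=0$, one has $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ (Rio, 2009). Induction gives $\|\Pi-1\|_q^2\le(1+q\epsilon^2)^m-1$. Thus, if $qm\epsilon^2\le1$,
$$
\|\Pi-1\|_q\le\epsilon_*:=\sqrt{2qm}\,\epsilon . \tag{14}
$$

**Step 3: the realization.** Divide time into blocks of $m$ steps, extending the last block beyond $T$ if needed. The seed consists of two independent Poisson processes per block. With the first, sample the endpoints $Z_j=w_{jm}$ recursively by $Z_{j+1}=\mathsf C(P_S^m(Z_j,\cdot))$. With the second, sample the interior of the block from its conditional density given $Z_j,Z_{j+1}$. This is a realization of (2).

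For each Poisson process, define its *hybrid output* by using the density for $S'$, but conditioning on the endpoints of the run on $S$. By (13) and Lemma A.3, with probability at least $1-1/n$, all hybrid endpoints equal the true endpoints $Z'_j$ of the run on $S'$. On this event, the two runs agree on block $j$ provided that three hybrid outputs agree with the run on $S$: the two endpoints and the interior.

Condition on the entire run on $S$. Each Poisson process affects that run only through its own output. Lemma A.3 therefore bounds the conditional probability of each of the three disagreements.

Let $\Pi$ be the likelihood ratio of block $j$. The endpoint ratio is $\Pi_1=\mathbb E[\Pi\mid Z_j,Z_{j+1}]$, and the interior ratio is $\Pi/\Pi_1$. Considering the cases $\Pi_1\ge1$ and $\Pi_1<1$ gives
$$
(1-\Pi/\Pi_1)_+\le|\Pi-1|+|\Pi_1-1| .
$$
The total variation term in Lemma A.3 is a conditional expectation of the first term there. By (14), the conditional disagreement probability thus has $L^q$ norm at most $2\epsilon_*$ for an endpoint and $4\epsilon_*$ for the interior. The sum $\chi_j$ of the three probabilities satisfies $\|\chi_j\|_q\le8\epsilon_*$.

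**Step 4: selections.** The first block containing $\omega(\mathcal W_{S,U},S)$ is a function of the run on $S$. There are at most $T$ blocks, so
$$
\mathbb P\big(\omega(\mathcal W_{S,U},S)\notin\mathcal W_{S',U}\big)\le\frac1n+\mathbb E\max_j\chi_j\le\frac1n+8T^{1/q}\epsilon_* .
$$
If $qm\epsilon^2>1$, the final bound exceeds one and holds trivially. Choose
$$
q=\max\Big\{2,\ \min\Big\{\log T,\ \frac{\sqrt{\log T}}{L\sqrt\eta}\Big\}\Big\}.
$$
Then $T^{1/q}e^{4q\eta L^2}\le\exp(CL^2+5L\sqrt{\eta\log T})$ and $q\sqrt{m\eta}\le e^{CL^2}\log^{3/2}(ndT)$. Let $\omega'$ be a nearest-point projection. The loss difference in Definition 2.2 is zero when the selected point lies in $\mathcal W_{S',U}$, and is at most $\bar\ell$ otherwise. The theorem follows. ∎

### B.4 Proof of Theorem 3.5

Take $\mathcal Z=\{0,\dots,d\}$ and, writing $w_j$ for the coordinates of $w$,
$$
\ell(w,0)=-\tfrac14\log\cosh(8w_1),\qquad\ell(w,j)=\ell(w,0)-w_j\quad(j\ge1).
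$$
Assumption 3.1 holds with absolute constants. Let $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$. Write the two solutions as $(x_t,y_t)$ and $(x'_t,y'_t)$ in $\mathbb R\times\mathbb R^{d-1}$. The processes $y,y'$ are OU processes. The processes $x,x'$ have drifts $a(x)$ and $a(x')+1/n$, where $a(x)=-x+2\tanh8x$.

**Step 1: the first coordinates separate.** Put $D=x'-x$ and $\tau=\inf\{t:|D_t|\ge1/64\}$. Let $N=B'_1-B_1$ be the martingale part of $D$. Since $B_1$ and $B_1'$ are standard Brownian motions in one filtration,
$$
d\langle N,B_1\rangle=-\tfrac12\,d\langle N\rangle .
$$
Let $\psi(x)=\operatorname{sech}8x$ and $\Psi=D_+^4\psi(x)$. Before time $\tau$, the coefficient of $d\langle N\rangle$ in Itô's formula for $\Psi$ is
$$
6D_+^2\psi-2D_+^3\psi'\ge D_+^2\psi\,(6-16D_+)\ge0 .
$$
Next,
$$
\frac{\frac12\psi''+a\psi'}\psi\ge16\tanh^28x-32\psi^2 .
$$
For $0\le D\le1/64$, we have $a(x+D)-a(x)\ge D(12\psi(x)^2-1)$, because $|\psi'|\le8\psi$ and $e^{-1/4}\ge3/4$. The extra drift $1/n$ contributes a nonnegative term. The coefficient of $dt$ is therefore at least
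$$
\big(16\tanh^28x-32\psi^2+48\psi^2-4\big)\Psi=12\Psi .
$$
Since $\Psi\le1$ before $\tau$, it follows that $\mathbb E\int_0^{\tau\wedge T}\Psi_t\,dt\le1$. The process $x_t$ stays within distance $2$ of an OU process, so $\sup_t\mathbb E\,\psi(x_t)^{-1/3}\le C$. Hölder's inequality gives
$$
\mathbb E\int_0^{\tau\wedge T}(D_t)_+\,dt\le CT^{3/4}. \tag{15}
$$

For a bound in the other direction, let $\varrho(x)=e^{-x^2}\sqrt{\cosh8x}$, and define $H$ by
$$
H'(x)=\frac2{\varrho(x)}\int_x^\infty u\varrho(u)\,du .
$$
Since $\varrho'/\varrho=2a$, we have $\frac12H''+aH'=-x$. The function $H'$ is even. For $x\ge0$, the substitution $v=u^2-x^2$ gives
$$
1\le H'(x)\le\int_0^\infty e^{-v+4\sqrt v}\,dv\le C .
$$
The process $H(x'_t)-H(x_t)$ is thus bounded before $\tau$, and its drift is $-D_t+H'(x'_t)/n$. Together with (15), this gives $\mathbb E(\tau\wedge T)\le CnT^{3/4}$. Hence
$$
\mathbb P(\tau>T)\le CnT^{-1/4}\le1/8 .
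$$

**Step 2: the other coordinates identify the time.** Let $h=c/\log T$. The process $x'$ is an OU process plus a $6$-Lipschitz curve. By (5), if $c$ is small enough, then with probability at least $7/8$,
$$
|x'_t-x'_{t'}|\le1/128\quad\text{for all }t,t'\le T\text{ with }|t-t'|\le h. \tag{16}
$$

Write $\|y\|_{\rm av}=\frac1{d-1}\sum_j|y_j|$. Suppose that $t'\ge t+h/2$. Given the common past at time $t$, the vector $y'_{t'}-y_t$ has independent Gaussian coordinates of variance at least $h/4$. Each has absolute value at most $\sqrt h/32$ with probability at most $1/16$. If $\|y'_{t'}-y_t\|_{\rm av}\le\sqrt h/64$, then at least half of the coordinates are this small. The probability of that event is at most
$$
2^{d-1}16^{-(d-1)/2}=2^{-(d-1)} .
$$
The case $t\ge t'+h/2$ is symmetric.

Take a union bound over pairs of multiples of $1/T$ in $[0,T]$. Its total is at most $1/8$, since $d\ge C\log T$. By (5), the expected largest oscillation of $y$ or $y'$ over a grid cell, measured in $\|\cdot\|_{\rm av}$, is at most $C\sqrt{\log T/T}$. For $T$ larger than an absolute constant, Markov's inequality bounds both oscillations by $\sqrt h/256$ with probability at least $7/8$. Thus, with probability at least $3/4$,
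$$
\|y_t-y'_{t'}\|_{\rm av}\ge\sqrt h/128\quad\text{for all }t,t'\le T\text{ with }|t-t'|\ge h. \tag{17}
$$

With probability at least $1/2$, we have $\tau\le T$ as well as (16) and (17). Then every $t'\le T$ satisfies
$$
|x_\tau-x'_{t'}|\ge1/128\qquad\text{or}\qquad\|y_\tau-y'_{t'}\|_{\rm av}\ge\sqrt h/128 . \tag{18}
$$
Since $|y|\ge\sqrt{d-1}\,\|y\|_{\rm av}$ and $(d-1)h\ge1$, this proves the first statement.

**Step 3: the usual seed.** Now let $U=B$. We check that $X_{\tau\wedge T}$ is a selection, that is, a function of the set $\mathcal W_{S,U}$.

The law of $X$ on $[0,T]$ is absolutely continuous with respect to Wiener measure. Since $d\ge4$, the path is almost surely injective. Moreover, let $N_k(t)$ count the successive displacements of size $2^{-k}$ made by its first coordinate before time $t$. Almost surely, $4^{-k}N_k(t)\to t$ for all $t\le T$. Two injective paths from the origin with the same range differ by a time change. The counts $N_k$ force this time change to be the identity.

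The map from paths to ranges is therefore injective on a Borel set of full measure. By the Lusin–Souslin theorem, it has a Borel inverse there. The path determines $B$, and hence $X'$ and $\tau$. So $\omega=X_{\tau\wedge T}$ defines a selection, which we extend arbitrarily to other inputs.

Since $w_j=\ell(w,0)-\ell(w,j)$, Definition 2.2 provides a point $\omega'\in\mathcal W_{S',U}$ with $\mathbb E|\omega_j-\omega'_j|\le2\beta_n$ for every $j$. Add this inequality for $j=1$ to its average over $j\ge2$. By (18), $4\beta_n\ge\sqrt h/256$, which proves the second statement. ∎

### B.5 Proofs of Corollaries 4.1 and 4.2

Both statements depend only on the joint law of $S$ and the path, so we use the realization of Theorem 3.2.

*Corollary 4.1.* Tuci et al. (2025, Lemma 3.4) show that $\beta_n$-random set stability implies, for every divisor $J$ of $n$,
$$
\mathbb E\sup_{w\in\mathcal W}G_S(w)\le2\,\mathbb E\,\mathbf{Rad}_{\tilde S}(\mathcal W)+2J\beta_n .
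$$
For a finite set and an $L$-Lipschitz loss with values in $[0,\bar\ell]$, their Lemma B.4, due to Andreeva et al. (2024), gives
$$
\mathbf{Rad}_{\tilde S}(\mathcal W)\le\frac{s\bar\ell^{\,2}}{2J}+\frac1s\log\mathbf{PMag}(Ls\cdot\mathcal W).
$$
Substitute $\beta_n=L\Gamma/n$ from Corollary 3.3. ∎

*Corollary 4.2.* Consider a deterministic algorithm whose loss lies in $[0,\bar\ell]$ and changes by at most $\gamma$, at every test point, when one example is replaced. Bousquet et al. (2020) show that, with probability at least $1-\zeta$, its absolute generalization error is at most
$$
C\gamma\log n\log(e/\zeta)+C\bar\ell\sqrt{\log(e/\zeta)/n}.
$$
Nguyen-Cung and Nguyen (2026) remove the factor $\log n$, but we do not need this refinement. For each fixed seed, (3) shows that $S\mapsto\Phi_k(X^{S,x})$ is such an algorithm with $\gamma=L\Gamma/n$. Take a union bound over $k$ and integrate over the seed.

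For the whole path, apply this bound to a grid of mesh $1/(n^2d)$ in $[0,T]$ and integrate over $\zeta$. The path is an OU process plus a $2L$-Lipschitz curve. By (5), its expected largest oscillation over a grid cell is at most $C(L+\sqrt{\log(ndT)})/n$. Since $G_S$ is $2L$-Lipschitz and we may assume $\Gamma\ge\kappa$, the discretization error is absorbed by the second term of the bound. ∎
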